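# The Complexity of Computing a Cardinality Repair When Some Attributes Have Finite Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cardinality repair of a relation is a largest subset of its tuples that satisfies a given set of functional dependencies. For attributes with infinite domains, Livshits and Kimelfeld showed that computing one is either polynomial or NP-hard for every fixed schema, and that an efficient test tells the two cases apart. We determine how much of this survives when some attributes have finite domains. The dichotomy does: every fixed schema, with any mixture of finite and infinite domains, is either polynomial or NP-hard, and the criterion is decidable. New tractable schemas appear, and we solve them by linear programming. The efficient test does not survive. Assuming P ≠ NP, recognizing the tractable schemas is coNEXP-hard, even when all but two attributes are Boolean.

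**Keywords:** Cardinality Repairs; Functional Dependencies; Finite Domains; Dichotomy

## 1 Preliminaries

### 1.1 Schemas and Instances

Functional dependencies (FDs) never involve two relations, so we consider a single relation. A *schema* is a tuple $\mathcal S=(F,V,T,\Delta)$, where:

- $F$ and $V$ are disjoint finite sets of attributes;
- $T$ is a nonempty finite set of tuples over $F$, called *types*;
- $\Delta$ is a set of FDs over $F\cup V$.

A *fact* consists of a type and, for each attribute of $V$, a value from an infinite set of constants. An *instance* is a finite set of facts.

To give finite domains to the attributes of $F$, take $T$ to be the product of these domains. We allow other sets $T$ because they arise in our recursion. The setting of Livshits and Kimelfeld [6] is $F=\emptyset$.

Let $K\subseteq V$, and let $T'$ be a nonempty finite set of tuples over $F\cup K$ whose restrictions to $F$ lie in $T$. We call $(F\cup K,V\setminus K,T',\Delta)$ a *subschema* of $\mathcal S$. Its instances are also instances of $\mathcal S$. We identify subschemas that differ by a renaming of the constants used on $K$. We write $\mathcal S_K$ for the subschema that extends all types by one fixed tuple over $K$.

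### 1.2 Functional Dependencies

A set of attributes is *closed* if it contains the right-hand side of every FD whose left-hand side it contains. Two facts *conflict* if the set of attributes on which they agree is not closed. Types $t,t'$ *clash at* $Y\subseteq V$ if facts of these types conflict when they agree, within $V$, exactly on $Y$.

A *local minimum* is an inclusion-minimal set $Y\subseteq V$ such that $F\cup Y$ is not closed. Throughout, $W$ denotes the intersection of the local minima. If there are none, then $W=V$.

**Lemma 1.** *Suppose that $Y$ contains no local minimum and that $t,t'$ clash at $Y$. Then $t\ne t'$, and $t,t'$ clash at every superset of $Y$.*

*Proof.* The set $F\cup Y$ is closed, so it contains the right-hand side of the violated FD. That right-hand side therefore includes an attribute of $F$ on which $t$ and $t'$ differ. The FD remains violated when $Y$ grows. ∎

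### 1.3 Repairs

An instance is *consistent* if no two of its facts conflict. A *cardinality repair*, or *C-repair*, is a consistent subinstance of maximum size [8]. Equivalently, it is a maximum independent set of the *conflict graph*. The problem $\mathrm{CRep}\langle\mathcal S\rangle$ is to compute a C-repair of a given instance of the fixed schema $\mathcal S$.

We write $\alpha(G)$ for the independence number of a graph $G$. Computing it is NP-hard even for maximum degree three [2]. Subdividing an edge by $2j$ new vertices increases it by exactly $j$ [11].

## 2 Main Result

The dichotomy of [6] was extended to weighted tuples and to APX-hardness by Livshits, Kimelfeld and Roy [7]. Miao et al. [9] added explicit inapproximability constants. These works assume infinite domains, as does the recent classification of update repairs for unary FDs [3].

The assumption matters, since the reductions of [6] store tuples of constants in single cells. For example, $\{A\to C,\ B\to C\}$ is one of the four basic hard schemas of [6], but its conflict graphs are bipartite when $C$ is Boolean. This schema is a form of edge-colored clustering, which is polynomial for two colors and NP-hard for three [1]. We know of no earlier classification that allows finite domains.

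### 2.1 Simplifications

Suppose that $V\neq\emptyset$ and that there are at most two local minima. Then exactly one of the following simplifications applies. Each gives a finite list of subschemas, the *children* of $\mathcal S$.

**Simplification 1.** The empty set is a local minimum. Let $K\neq\emptyset$ consist of the attributes of $V$ in the closure of $F$. The children are the subschemas with this $K$ and at most $2|T|$ types.

**Simplification 2.** We have $W\ne\emptyset$. The only child is $\mathcal S_W$.

**Simplification 3.** There are two disjoint local minima, and some types clash at $\emptyset$. The children are obtained by replacing $T$ with a nonempty proper subset.

**Simplification 4.** There are two disjoint local minima $W_1,W_2$, and no types clash at $\emptyset$. The only child is $\mathcal S_{W_1\cup W_2}$.

In each case, the pair $(|V|,|T|)$ decreases lexicographically.

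### 2.2 Obstacles

**Crossings.** A *crossing* is a set $Y\not\subseteq W$ that contains no local minimum and that, for some types $t,t'$, is minimal among the sets at which they clash.

**Claws.** Suppose that Simplification 4 applies. Write $f\approx_i g$ if the facts $f,g$ agree on $W_i$ and their types clash at $W_i$. The schema has a *claw* if one of the following fails.

- **(M1)** The relations $\approx_1$ and $\approx_2$ are transitive.
- **(M2)** Facts related by neither relation do not conflict.
- **(M3)** Facts related by exactly one of the relations conflict.

**Twists.** Suppose that Simplification 2 applies. For $Y\subsetneq W$, let $H_Y$ be the graph on $T$ that joins the types clashing at $Y$. By Lemma 1, it has no loops, and the types that a repair uses with one $Y$-value are independent in it. Informally, a twist ties a choice between two such independent sets to the opposite choice.

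A *strand* is an induced path in a conflict graph, cut into nonempty *runs* $P_1,\dots,P_q$, together with sets $Y_1,\dots,Y_{q-1}\subsetneq W$. The facts of one run agree on $W$. For $i<j$, the facts of $P_i$ and $P_j$ agree, within $W$, exactly on $Y_i\cap\dots\cap Y_{j-1}$.

Fix $X\subsetneq W$. A *context* $s$ specifies an independent set $s(Y)$ of $H_Y$ for every $Y\subsetneq X$. Let $T_s$ be the set of types that lie in every $s(Y)$. Let $\mathcal D_s$ be the family of maximal independent sets of $H_X[T_s]$.

A *switch* is a tuple $\kappa=(s,M,M',Q)$, where $M,M'\in\mathcal D_s$ and $Q$ is a connected component of $H_X[M\triangle M']$. The graph $Q$ is bipartite with sides $Q\cap M$ and $Q\cap M'$. It has an edge, since $M$ and $M'$ are maximal. The *reverse* of $\kappa$ is $\bar\kappa=(s,M',M,Q)$.

A *link* between $(s,M,M',Q)$ and $(\tilde s,N,N',\tilde Q)$ is a strand with at least two facts, together with contexts $s_1=s,s_2,\dots,s_q=\tilde s$, such that the following hold.

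- **(L1)** The types of $P_i$ lie in $T_{s_i}$. Also, $s_i(Y)=s_{i+1}(Y)$ whenever $Y\subsetneq X$ and $Y\subseteq Y_i$.
- **(L2)** The first type lies in $Q$ and the last in $\tilde Q$. An interior fact with the $X$-value of the first fact has its type in $M\cap M'$. An interior fact with the $X$-value of the last fact has its type in $N\cap N'$.
- **(L3)** The number of facts is odd exactly when the statements "the first type is in $M$" and "the last type is in $N$" are both true or both false.
- **(L4)** If the two ends have the same $X$-value, then $(M,M')=(N,N')$. Such a link is called *local*.

Being linked is symmetric, and it is preserved when both switches are reversed. The schema has a *twist* if, for some $X$, a sequence of links connects a switch to its reverse.

### 2.3 The Classification

> **Algorithm** $\mathsf{Classify}(\mathcal S)$
> 1. If $V=\emptyset$, return true.
> 2. If there are at least three local minima, or there is a crossing, return false.
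> 3. If $\mathsf{Classify}$ returns false on a child of $\mathcal S$, return false.
> 4. If there is a twist (Simplification 2) or a claw (Simplification 4), return false.
> 5. Return true.

**Example.** Let $\Delta=\{A\to C,\ B\to C\}$ and $V=\{A,B\}$. Then $W=V$, and $H_{\{A\}}$ and $H_{\{B\}}$ are complete graphs. Suppose that $C$ has the domain $\{1,2,3\}$. Take $X=\{A\}$ and $s(\emptyset)=T$, so that a switch amounts to an ordered pair of distinct values. Strands of two facts that share a $B$-value link $(1,2)$ to $(2,3)$, and $(2,3)$ to $(2,1)$. Hence there is a twist.

**Theorem 2.** *The algorithm $\mathsf{Classify}$ is effective. If it returns true on $\mathcal S$, then $\mathrm{CRep}\langle\mathcal S\rangle$ is solvable in polynomial time. Otherwise, $\mathrm{CRep}\langle\mathcal S\rangle$ is NP-hard.*

The next theorem shows that no criterion for this dichotomy can be tested efficiently, unless P = NP. The input to the test lists the attributes, their domains and the FDs.

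**Theorem 3.** *Assume P ≠ NP. Deciding whether $\mathrm{CRep}\langle\mathcal S\rangle$ is solvable in polynomial time is coNEXP-hard, even when two attributes have infinite domains and all others are Boolean. With at most one attribute of infinite domain, every schema is tractable.*

Our treatment of twists borrows from valued constraint satisfaction. There, too, one either orients pairs of values consistently or obtains a hard gadget [5, 12], and symmetric operations are used to round linear programs [4]. Those dichotomies do not apply directly, because our variables are overlapping projections of facts and cannot be placed in arbitrary constraint scopes.

## 3 Finding a Cardinality Repair

Suppose that $\mathsf{Classify}(\mathcal S)$ returns true, and let $I$ be an instance. If $V=\emptyset$, then $|I|\le|T|$ and we search exhaustively. Otherwise, we use the subroutine for the applicable simplification and solve the instances of the children recursively.

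**Subroutine 1.** For every set of at most $|T|$ tuples in the projection of $I$ onto $F\cup K$, repair the facts that project into this set. Return the largest result.

**Subroutine 2.** A *block* consists of the facts with one $W$-value $w$. For each $U\subseteq T$, compute the size $\mathrm{val}(w,U)$ of a C-repair of the facts of this block whose types lie in $U$.

For $X\subseteq W$, a *local assignment* at $X$ specifies an independent set $M_Y$ of $H_Y$ for every $Y\subseteq X$ other than $W$. Consider the following linear program.

- For each $X\subseteq W$ and each $X$-value $x$ occurring in $I$, there is a probability distribution $\mu_x$ on the local assignments at $X$.
- For $Y\subseteq X$, restricting $\mu_x$ to $Y$ gives $\mu_{x[Y]}$.
- The objective is to maximize
$$\sum_w \mathbb E_{\mu_w}\Big[\mathrm{val}\Big(w,\bigcap_{Y\subsetneq W}M_Y\Big)\Big].$$

The program has $O(|I|)$ variables and constraints. Denote its optimum by $\mathrm{LP}(I)$. Scan the facts once, deleting each fact whose removal from the current instance leaves this optimum unchanged. Return the remaining facts.

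**Subroutine 3.** For every nonempty proper subset of $T$, repair the facts with types in that subset. Return the largest result.

**Subroutine 4.** This is the matching step of [6]. Form a bipartite graph whose vertices are the $\approx_1$-classes and the $\approx_2$-classes of $I$. Two intersecting classes are joined by an edge, weighted by the size of a C-repair of their intersection. Return the union of these repairs over a maximum-weight matching.

## 4 Tractability Side

In this section, $\mathsf{Classify}(\mathcal S)$ returns true and the recursive calls are assumed to be correct.

**Lemma 4.** *Subroutines 1, 3 and 4 return a C-repair.*

*Proof.* Under Simplification 1, consistent facts of the same type agree on $K$. A consistent instance therefore has at most $|T|$ projections onto $F\cup K$.

Under Simplification 3, let $t,t'$ clash at $\emptyset$. By Lemma 1, no consistent instance uses both types.

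Under Simplification 4, both relations are equivalence relations by (M1). The facts of one edge agree on $W_1\cup W_2$, so they form an instance of the child. By (M2) and (M3), facts of different edges conflict exactly when the edges share a vertex. ∎

We turn to Simplification 2.

**Lemma 5.** *Let $\mathcal S$ be any schema without a crossing, and let $Y\subsetneq W$.*

1. *Facts that agree on $Y$ and have types adjacent in $H_Y$ conflict.*
2. *Conflicting facts that agree, within $W$, exactly on $Y$ have types adjacent in $H_Y$.*

*Proof.* Every local minimum contains $W$, so the first part follows from Lemma 1. For the second, take a minimal set $Y'$ at which the types clash, among the sets on which the facts agree. It does not contain $W$, so it contains no local minimum. Since it is not a crossing, $Y'\subseteq W$. Hence $Y'\subseteq Y$, and Lemma 1 applies. ∎

We use the following theorem of Kolmogorov, Thapper and Živný on finite-valued languages, stated here for one function and for maximization. Operations act on vectors coordinatewise.

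**Theorem 6 ([4]).** *Let $D$ be finite and $\varphi:D^n\to\mathbb Q$. Suppose that commutative binary operations $\sqcup,\sqcap$ on $D$ satisfy*
$$\varphi(a\sqcup b)+\varphi(a\sqcap b)\ge\varphi(a)+\varphi(b)\qquad\text{for all }a,b. \tag{1}$$
*Then, for every $k\ge2$, there is a distribution on operations $g:D^k\to D$, each invariant under all permutations of its arguments, such that*
$$\mathbb E_g\,\varphi\big(g(a^1,\dots,a^k)\big)\ge\frac1k\sum_j\varphi(a^j)\qquad\text{for all }a^1,\dots,a^k.$$

**Lemma 7.** *Under Simplification 2, $\mathrm{LP}(I)$ is the size of a C-repair of $I$, and Subroutine 2 returns a C-repair.*

*Proof.* An *assignment* chooses an independent set $M(x)$ of $H_X$ for every $X\subsetneq W$ and every $X$-value $x$ of $I$. Its value is $\sum_w\mathrm{val}(w,\bigcap_X M(w[X]))$. By Lemma 5, the largest value of an assignment is the size of a C-repair. Assignments are feasible for the linear program, so it remains to find one of value at least $\mathrm{LP}(I)$.

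*Step 1: a symmetric graph.* Take a rational optimal solution with common denominator $m\geq2$. For $X\subseteq W$, a *lift* of an $X$-value $x$ consists of $x$ and a sequence of $m$ local assignments with empirical distribution $\mu_x$. A lift of $x$ restricts to a lift of $x[Y]$ for each $Y\subseteq X$. The symmetric group $\mathfrak S_m$ permutes the positions of the sequences. This action commutes with restriction and is transitive on the lifts of each $x$.

Build a weighted graph $\Gamma$ with one copy of the block of $w$ for each lift of $w$. Each fact in these copies has weight $1/n_w$, where $n_w$ is the number of lifts of $w$. By restriction, every fact of $\Gamma$ *lies over* one lift at each $X\subsetneq W$. Facts in the same copy are adjacent if they conflict. Facts in different copies are adjacent if, for some $Y\subsetneq W$, they lie over the same lift at $Y$ and their types are adjacent in $H_Y$. By Lemma 5(1), the latter condition implies adjacency within a copy as well.

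In each copy, take a C-repair of the facts permitted by the first local assignment of the lift. The union is independent in $\Gamma$. Its weight is $\mathrm{LP}(I)$, since the first entry of a uniformly random lift of $w$ has distribution $\mu_w$.

We process the sets $X\subsetneq W$ in order of size. For each $X$, we will choose sets $M(x)$ and delete the facts over lifts of $x$ whose types are outside $M(x)$, without reducing the maximum weight of an independent set. The remaining graph stays invariant under $\mathfrak S_m$. At the end, the copies of the block of $w$ contribute at most $\mathrm{val}(w,\bigcap_XM(w[X]))$ in total. The resulting assignment then has value at least $\mathrm{LP}(I)$.

*Step 2: two commutative operations.* Consider the turn of $X$. The earlier choices give each lift $\xi$ at $X$ a context $s_\xi$, which depends only on its underlying $X$-value. The remaining facts over $\xi$ have types in $T_{s_\xi}$.

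For a vector $a$ with $a_\xi\in\mathcal D_{s_\xi}$, let $\varphi(a)$ be the maximum weight of an independent set of remaining facts that uses, over each $\xi$, only types in $a_\xi$. Every independent set is permitted by some $a$. Thus $\max\varphi$ is the current maximum weight.

Since there is no twist, we can call some switches *positive* so that linked switches have the same status and exactly one of $\kappa,\bar\kappa$ is positive. For $M,M'\in\mathcal D_s$, start from $M\cap M'$. For each component $Q$ of $H_X[M\triangle M']$, add $Q\cap M$ if $(s,M,M',Q)$ is positive, and add $Q\cap M'$ otherwise. Extend the resulting independent set to a member of $\mathcal D_s$, by a rule that depends only on that set and $s$. Call the result $M\sqcup M'$. Define $M\sqcap M'$ by making the opposite choice in every component. Both operations are commutative.

*Step 3: proof of (1).* Let $J$ and $J'$ attain $\varphi(a)$ and $\varphi(b)$. Call a fact of $J\cup J'$ over $\xi$ *active* if its type lies in $a_\xi\triangle b_\xi$. An active fact belongs to $J\triangle J'$, and it belongs to $J$ exactly when its type lies in $a_\xi$. It determines the switch $(s_\xi,a_\xi,b_\xi,Q)$, where $Q$ contains its type.

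We claim that, in each component of $\Gamma[J\triangle J']$, either all of these switches are positive or none is. Otherwise, take a shortest path in the component between active facts of different status. It is induced, it alternates between $J$ and $J'$, and its interior facts are not active.

Cut the path into maximal runs inside one copy of a block. Let $Y_i$ witness the edge between runs $i$ and $i+1$. We *unravel* the path by rewriting its $W$-values: run $i+1$ keeps the values of run $i$ on $Y_i$ and receives fresh values on $W\setminus Y_i$. All other values are unchanged.

Runs $i<j$ now agree, within $W$, exactly on $Y_i\cap\dots\cap Y_{j-1}$. In $\Gamma$, they lay over a common lift at that set. By Lemma 5, unraveling preserves the edges of the path and creates no others, so the result is a strand.

Give each run the context of the lift at $X$ over which it lay. Then (L1) holds. Facts that now share an $X$-value lay over the same lift at $X$, which gives (L2) and (L4). Alternation gives (L3). We have thus linked switches of different status, a contradiction.

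Form $J_\sqcup$ from $J\cap J'$, the $J$-parts of the components with a positive switch, and the $J'$-parts of all other components. Form $J_\sqcap$ from $J\cap J'$ and the opposite parts. Both sets are independent, and their total weight equals that of $J$ and $J'$. By the claim, they are permitted by $a\sqcup b$ and $a\sqcap b$, respectively. This proves (1).

*Step 4: an invariant maximizer.* Regard $\varphi$ as a function over the single domain $D=\prod_s\mathcal D_s$, where only coordinate $s_\xi$ of the variable $\xi$ is read. Apply Theorem 6 to the $m!$ images of a maximizer under $\mathfrak S_m$, all of which are maximizers. Some symmetric operation maps them to a maximizer.

All lifts of one $x$ present the same multiset of arguments to this operation. The new maximizer therefore gives them a common value, and we take its relevant coordinate as $M(x)$. This completes the turn of $X$ and proves the first statement.

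After the scan in Subroutine 2, removing any remaining fact would reduce the optimum. The remaining facts thus all belong to a C-repair, so they form one. ∎

## 5 Hardness Side

### 5.1 Hard Schemas

**Lemma 8.** *If $\mathcal S$ has at least three local minima or a crossing, then $\mathrm{CRep}\langle\mathcal S\rangle$ is NP-hard.*

*Proof.* On instances with a single type, the attributes of $F$ can be deleted from the FDs. The local minima are then the minimal left-hand sides of nontrivial FDs. Over infinite domains, three distinct such sets imply NP-hardness [6, Section 5].

Now let $Y$ be a crossing for $t,t'$, and choose a local minimum $Z$ with $Y\not\subseteq Z$. Both $Y\setminus Z$ and $Z\setminus Y$ are nonempty. As in [6], we reduce from satisfiability of CNF formulas in which every clause is all-positive or all-negative.

For each occurrence of a variable $v$ in a clause $c$, create a fact. Its type is $t$ if $c$ is positive and $t'$ otherwise. It has a fixed constant on $Y\cap Z$, the value $v$ on $Y\setminus Z$, the value $c$ on $Z\setminus Y$, and $(c,v)$ on the rest of $V$.

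Facts of the same clause agree exactly on $Z$, and they conflict. Facts of the same variable agree exactly on $Y$, and they conflict exactly when their signs differ. All other pairs agree exactly on $Y\cap Z$, and they do not conflict, by the minimality of $Y$ and of $Z$. Hence the formula is satisfiable exactly when a C-repair has one fact per clause. ∎

**Lemma 9.** *If $\mathcal S$ has a claw and no crossing, then $\mathrm{CRep}\langle\mathcal S\rangle$ is NP-hard.*

*Proof.* Here $W=\emptyset$, there is no crossing, and no types clash at $\emptyset$. Thus every set at which two types clash contains $W_1$ or $W_2$.

An *$i$-extension* of a fact $f$ has the type and the $W_i$-value of $f$, and fresh values elsewhere. It conflicts with an existing fact $g$ exactly when $f\approx_i g$. We first build an induced tree that consists of a center and three legs. By symmetry between the two relations, there are three cases.

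- Suppose that $\approx_1$ is not transitive. Take facts $f,g,h$ that pairwise agree exactly on $W_1$, with $f\approx_1g\approx_1h$ and $f\not\approx_1h$. Add a 2-extension of $g$. The center is $g$.
- Suppose that $f,g$ violate (M2). Add a 1-extension and a 2-extension of $f$, and a 1-extension of $g$. The center is $f$.
- Suppose that $f,g$ violate (M3), with $f\approx_1g$. Add a 1-extension $e$ of $f$, and then 2-extensions of $e$, $f$ and $g$. The center is $e$.

In each case, every leaf has an index $i$ such that its values on $W_i$ occur nowhere else in the tree.

Let $G$ be a graph with a given proper 3-edge-coloring. Computing $\alpha(G)$ remains NP-hard for such inputs. Indeed, subdivide each edge of a graph of maximum degree three twice, color the edges at each original vertex differently, and then color the middle edges.

For each vertex of $G$, take a copy of the tree with its own constants on $V$. For an edge $uv$ of color $c$, consider the $c$th leaves of the copies of $u$ and $v$, with their index $i$. Add an $i$-extension of each, and give the two extensions a common fresh $W_{3-i}$-value. Finally, delete the unused legs. The conflict graph is $G$ with every edge subdivided by an even number of vertices. ∎

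**Lemma 10.** *If $\mathcal S$ has a twist and no crossing, then $\mathrm{CRep}\langle\mathcal S\rangle$ is NP-hard.*

*Proof.* Consider a connected class of switches that contains a switch and its reverse. This class is closed under reversal. Local links preserve the ordered pair $(M,M')$, so the class has a nonlocal link, say between $\kappa_0$ and $\kappa_1$. Join $\kappa_1$ to $\bar\kappa_1$ by a shortest sequence of links. We obtain a sequence
$$\kappa_0,\ \kappa_1,\ \dots,\ \kappa_{p-1}=\bar\kappa_1,\ \kappa_p=\bar\kappa_0$$
whose inner switches are distinct and whose first and last links are nonlocal.

*The instance.* Let $G$ be a connected simple graph, with its edges oriented arbitrarily. We build a labeled graph, the *skeleton*, by replacing each edge $uv$ with a path, called a *wire*. The wire consists of $p+1$ *nodes* carrying $\kappa_0,\dots,\kappa_p$, with the runs of the corresponding link between each two consecutive nodes. Its end nodes are the *terminals* $u$ and $v$. An edge between two runs is labeled by its set $Y_i$. An edge at a node is labeled by $X$.

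At a node with component $Q$, attach $R\cdot\deg_Q(t)$ pendant vertices for each $t\in Q$, by edges labeled $X$. We call them *anchors* of type $t$, and give them the context of the node. We will add a few extra anchors below. The number $R$ is chosen larger than the total number of link facts and extra anchors.

The value of an attribute $A\in W$ at a skeleton vertex is the name of its component in the subgraph of edges whose labels contain $A$. Each run contributes its facts, with these $W$-values and their other values unchanged. Each anchor contributes one fact of its type, with these $W$-values and arbitrary values on $V\setminus W$.

*The conflicts.* Two skeleton vertices that agree on $Y\subseteq W$ are joined by a path whose labels all contain $Y$. To see this, ignore the attributes that lie in every label. A path preserving any other attribute contains no whole wire, and hence has at most one terminal. Since $G$ is simple, there is at most one such path between two vertices. In particular, each copy of a link keeps its pattern of agreements and remains an induced path.

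Take two facts that are not in the same copy of a link, and let $Y$ be the set of attributes of $W$ on which they agree. The path between them has an edge labeled $X$, so $Y\subseteq X$.

If $Y\subsetneq X$, then (L1) shows that all contexts on the path have the same independent set at $Y$. Both types lie in this set, so the facts do not conflict, by Lemma 5.

If $Y=X$, then the nodes with this $X$-value are joined by local links. They have the same $M$ and $M'$, and their components are distinct by our choice of the sequence. By (L2), each of the two facts is an anchor at one of these nodes, is a link end at one of them, or has its type in $M\cap M'$. Hence the two facts conflict exactly when they are anchors or link ends at the same node and their types are adjacent in its component.

*The optimum.* An independent set of a connected bipartite graph $Q$ has degree sum at most $|E(Q)|$, with equality only for the two sides. By the choice of $R$, a C-repair therefore selects one side at every node and takes all anchors of that side. A link end is available exactly when its type is on the selected side.

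Along a wire, let $b_i=1$ if the node carrying $\kappa_i=(s,M,M',Q)$ selects $Q\cap M$, and let $b_i=0$ otherwise. Let $z_v$ be the bit of a terminal $v$ with respect to $\kappa_0$. On the wire of $uv$, we then have $b_0=z_u$ and $b_p=1-z_v$.

Let $e,e'\in\{0,1\}$ indicate the availability of the ends of a link. Up to a constant, the link contributes $ee'$ if it has an odd number of facts, and $-(1-e)(1-e')$ otherwise. By (L3), the $i$th link thus contributes $b_{i-1}b_i$ plus an affine function with integer coefficients.

An extra anchor contributes $b_i$ or $1-b_i$, so extra anchors let us adjust the linear terms freely. We choose them so that the total is a known constant plus
$$\sum_v z_v-\sum_{\text{wires}}\ \sum_{i=1}^p b_{i-1}(1-b_i).$$
Maximizing over the inner bits gives $\sum_vz_v-\sum_{uv\in E(G)}z_uz_v$, whose maximum is $\alpha(G)$. ∎

### 5.2 Hardness of Recognition

We reduce from succinct 3-colorability, which is NEXP-complete [10]. The input is a circuit that describes a loopless graph $G$ on $\{0,1\}^n$. We build a schema in which hardness requires an odd cycle of types, and every such cycle spells out a coloring of $G$.

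A bit string $z=(u,v,c,d)$, with $u,v\in\{0,1\}^n$, is *valid* if:

- $c$ and $d$ encode colors in $\{1,2,3\}$;
- $c=d$ when $u=v$;
- $c\ne d$ when $u$ and $v$ are adjacent in $G$.

Its *index* $i\in\{0,\dots,4^n-1\}$ is the number written by $u$ followed by $v$.

Build a circuit that checks validity and also computes $\lceil i/2\rceil$ and every product $z_jz_l$ of two input bits. The *record* of a valid string is the vector of the values of all gates, including the inputs. A vector is a record exactly when it extends none of a polynomial list of *forbidden patterns*. These are the partial assignments that make one gate incorrect or make the output false.

**Lemma 11.** *If records satisfy $r_1\oplus r_2=r_3\oplus r_4\ne0$, then $r_3\in\{r_1,r_2\}$.*

*Proof.* A record is determined by its input, so the four inputs have the form $z$, $z\oplus\delta$, $z\oplus\eta$, $z\oplus\eta\oplus\delta$ with $\delta\ne0$. The product coordinates give $\eta_j\delta_l=\eta_l\delta_j$ for all $j,l$. Choosing $l$ with $\delta_l=1$ shows that $\eta\in\{0,\delta\}$. ∎

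The schema $\mathcal S_G$ has two attributes $A,B$ with infinite domains. Its Boolean attributes are $P$ and, for each coordinate $j$ of a record, $D_j$ and $E_j$. For a partial assignment $\rho$, put
$$Z_\rho=\{D_j:\rho_j=0\}\cup\{E_j:\rho_j=1\}.$$
We write $D[\cdot]$ for the $D$-attributes that hold a given part of a record, and $D_{\rm par}$ for the one that holds the last bit of the index. The FDs are the following.

1. $PD_j\to E_j$, $\ PE_j\to D_j$ and $D_jE_j\to P$, for every $j$.
2. $Z_\rho\to P$, for every forbidden pattern $\rho$.
3. $P\,D[u]\to D[c]$ and $P\,D[v]\to D[d]$.
4. $C\,P\,D[\lfloor i/2\rfloor]\to D_{\rm par}$ and $C\,P\,D[\lceil i/2\rceil]\to D_{\rm par}$, for $C\in\{A,B\}$.
5. $C\,Z_r\to P$, for $C\in\{A,B\}$ and each of the six records $r$ with index $0$ or $4^n-1$.

The schema can be constructed in polynomial time. Call a set of types *legal* if it satisfies the FDs of groups 1–3. Let $H$ be the graph joining two types if facts of these types with a common $A$-value violate an FD of group 4 or 5. Within a legal set of types, two facts conflict exactly when they agree on $A$ or on $B$ and their types are adjacent in $H$.

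**Lemma 12.** *Some legal set contains an odd cycle of $H$ if and only if $G$ is 3-colorable.*

*Proof.*

**The "if" direction.** A proper coloring gives a record $r_i$ for every index $i$. Let $t_i$ have $P=1$, $D=r_i$, and $E$ equal to the complement of $r_i$. Add the all-zero type. It agrees with $t_i$ on $Z_\rho$ exactly when $r_i$ extends $\rho$, so group 2 is satisfied. Groups 1 and 3 hold by construction.

Group 4 joins each $t_i$ to $t_{i+1}$. Group 5 joins the all-zero type to $t_0$ and to $t_{4^n-1}$. This is a cycle of length $4^n+1$.

**The "only if" direction.** Consider an odd cycle on a legal set. Across an edge of group 4, $P$ is unchanged, and by group 1, $D_j$ changes exactly when $E_j$ does. Across an edge of group 5, $P$ changes, and by group 1, exactly one of $D_j,E_j$ changes. In that case, the two $D$-vectors differ by the record $r$ that defines the FD.

It follows that $P\oplus D_j\oplus E_j$ is constant on the cycle. Hence two of its types with different $P$ agree on $Z_\rho$ exactly when the sum of their $D$-vectors extends $\rho$. By group 2, this sum is a record. Also, distinct types of the cycle with the same $P$ have distinct $D$-vectors.

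Split the cycle into two classes according to $P$. Suppose that each class has at least two types. As the cycle is odd, one class has three $D$-vectors $y_1,y_2,y_3$, and the other has two, $x$ and $x'$. For each $h$, the records $x\oplus y_h$ and $x'\oplus y_h$ sum to $x\oplus x'$. By Lemma 11, the three distinct vectors $x\oplus y_h$ take at most two values, a contradiction.

Neither class is empty, since otherwise every edge of the odd cycle would flip $D_{\rm par}$. So one class consists of a single type, and the other forms a path with an odd number of edges of group 4.

Add the $D$-vector of the single type to those on the path. This gives a sequence of records in which consecutive indices differ by exactly one. The end indices lie in $\{0,4^n-1\}$ and have different parities, so every index occurs. By group 3, $c$ is a function of $u$ and $d$ is a function of $v$. The records with $u=v$ show that these functions coincide. By validity, they form a proper 3-coloring. ∎

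**Lemma 13.** *If $G$ is 3-colorable, then $\mathrm{CRep}\langle\mathcal S_G\rangle$ is NP-hard. Otherwise, it is solvable in polynomial time.*

*Proof.* Suppose that $G$ is not 3-colorable. The types of a consistent instance form a legal set, and a fixed schema has a constant number of legal sets. By Lemma 12, the facts with types in any one of them have a bipartite conflict graph. Compute a maximum independent set in each of these graphs and return the largest.

Otherwise, let $t_0,\dots,t_{\ell-1}$ be an odd cycle on a legal set, and let $G'$ be any graph. For each vertex $v$ of $G'$, create a fact of type $t_0$ with $A$-value $v$ and a fresh $B$-value. For each edge $uv$, create $\ell+1$ facts of types $t_1,\dots,t_{\ell-1},t_0,t_1$. The first has $A$-value $u$ and the last has $A$-value $v$. Consecutive facts alternately share a fresh $B$-value and a fresh $A$-value, beginning and ending with $B$. The conflict graph is $G'$ with every edge subdivided by $\ell+1$ vertices, and $\ell+1$ is even. ∎

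## 6 Proof of Main Result

It remains to show that twists can be detected. Let $L(\mathcal S)$ be the set of words over $T$ obtained by reading the types along induced paths in conflict graphs of $\mathcal S$.

**Lemma 14.** *The algorithm $\mathsf{Classify}$ is effective. When it returns true, one can also construct a finite automaton for $L(\mathcal S)$.*

*Proof.* We use induction on $(|V|,|T|)$. If $V=\emptyset$, there are finitely many instances. Local minima, crossings and claws are detected by examining finitely many patterns of agreement. Suppose, then, that line 4 is reached, so that we have automata for all children.

*Simplification 1.* An induced path is the union of two consistent sets, so it has at most $2|T|$ projections onto $F\cup K$. Thus $L(\mathcal S)$ is the union of the languages of the children, with each letter restricted to $F$.

*Simplification 2.* Describe a strand by its types, with the sets $Y_i$ as separators. By Lemma 5, a word describes a strand exactly when two conditions hold:

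- each run belongs to $L(\mathcal S_W)$;
- for $i<j$, a letter of run $i$ and a letter of run $j$ are adjacent in $H_{Y_i\cap\dots\cap Y_{j-1}}$ exactly when they are consecutive on the path.

An automaton checks the second condition by remembering the last type and a set of pairs for the earlier letters. Each pair consists of a type and the intersection of the separators read since that letter. The automaton can also guess contexts and check (L1)–(L4). There are finitely many switches, so emptiness tests determine which are linked, and hence whether there is a twist.

Unraveling, as in Lemma 7, turns any induced path into a strand with the same types. Erasing the separators therefore gives $L(\mathcal S)$.

*Simplification 3.* Cut an induced path at the edges whose types clash at $\emptyset$. By Lemma 1, no two types in one piece clash at $\emptyset$, so each piece is an instance of a child. Conversely, if paths of children are placed on disjoint constants, then facts of different pieces conflict exactly when their types clash at $\emptyset$. An automaton can guess the pieces and check that such clashes occur exactly between consecutive ends.

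*Simplification 4.* If there is a claw, we return false. Otherwise, consider the facts of one edge of the bipartite graph in Subroutine 4. They have the same neighbors outside that edge. An induced path with at least four facts therefore lies within one edge or uses each edge at most once. Paths of the first kind come from the child. The words of the second kind are exactly those whose consecutive types clash alternately at $W_1$ and at $W_2$, since fresh values realize every such word. Shorter paths can be enumerated. ∎

**Proof of Theorem 2.** Effectiveness is Lemma 14. For the rest, use induction on $(|V|,|T|)$.

If $\mathsf{Classify}$ returns false in line 2 or line 4, then Lemmas 8–10 give NP-hardness. If it returns false in line 3, then a child is NP-hard, and its instances are instances of $\mathcal S$.

If it returns true, then Lemmas 4 and 7 show that the algorithm of Section 3 is correct. Each call does polynomial work and makes polynomially many recursive calls on subinstances. The depth of the recursion depends only on $\mathcal S$. ∎

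**Proof of Theorem 3.** If P ≠ NP, then Lemma 13 shows that $\mathcal S_G$ is tractable exactly when $G$ is not 3-colorable. This gives coNEXP-hardness. In particular, the time hierarchy theorem rules out a polynomial-time test.

Now let $|V|=1$. The only possible local minimum is $\emptyset$, and there is no crossing. Simplification 1 or 2 applies, and every child has $V=\emptyset$. Under Simplification 2, the only choice of $X$ is $\emptyset$, so all links are local and there is no twist. Hence $\mathsf{Classify}$ returns true, as it does when $V=\emptyset$. ∎

## References

1. E. Angel, E. Bampis, A. Kononov, D. Paparas, E. Pountourakis and V. Zissimopoulos. Clustering on $k$-edge-colored graphs. *Discrete Applied Mathematics* 211, 2016.
2. M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.
3. B. Kimelfeld and E. Livshits. Optimal repairs for unary functional dependencies: Resolving the case of updates. arXiv:2608.15328, 2026.
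4. V. Kolmogorov, J. Thapper and S. Živný. The power of linear programming for general-valued CSPs. *SIAM Journal on Computing* 44(1), 2015.
5. V. Kolmogorov and S. Živný. The complexity of conservative valued CSPs. *Journal of the ACM* 60(2), 2013.
6. E. Livshits and B. Kimelfeld. The complexity of computing a cardinality repair for functional dependencies. arXiv:1708.09140, 2017.
7. E. Livshits, B. Kimelfeld and S. Roy. Computing optimal repairs for functional dependencies. *ACM Transactions on Database Systems* 45(1), 2020.
8. A. Lopatenko and L. Bertossi. Complexity of consistent query answering in databases under cardinality-based and incremental repair semantics. *ICDT*, 2007.
9. D. Miao, Z. Cai, J. Li, X. Gao and X. Liu. The computation of optimal subset repairs. *PVLDB* 13, 2020.
10. C. H. Papadimitriou and M. Yannakakis. A note on succinct representations of graphs. *Information and Control* 71(3), 1986.
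11. S. Poljak. A note on stable sets and colorings of graphs. *Commentationes Mathematicae Universitatis Carolinae* 15, 1974.
12. J. Thapper and S. Živný. The complexity of finite-valued CSPs. *Journal of the ACM* 63(4), 2016.
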